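\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\bfp}{\boldsymbol{p}}
\newcommand{\bfd}{\boldsymbol{d}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfg}{\boldsymbol{\gamma}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ci}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

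\begin{center}
{\LARGE Inverse Iterations for Phase-Invariant Nonlinear\\[0.3em] Eigenvalue Problems without Quasi-Isolation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The shifted $J$-method is an inverse iteration for eigenvalue problems that stem from phase-invariant energies. Henning and Huynh proved that it converges locally linearly, modulo the phase, to quasi-isolated ground states at which a G\r{a}rding inequality holds. We keep the G\r{a}rding inequality and remove quasi-isolation. For a fixed admissible shift, a uniform linear error estimate holds if and only if the Morse--Bott condition is satisfied. The iterates themselves then converge, and the spectral rate is attained without an $\eps$-loss. For analytic energies we also settle the remaining case. Shifts below the target eigenvalue give local convergence, with some orbits no faster than $n^{-1/2}$, while admissible shifts above it make the ground state unstable. We then show that a modified $J$-method converges fast near every ground state of an analytic energy, however degenerate. It combines extrapolation with a vanishing rank-one shift, built from a generic function near the ground state, and solves one linear system per step. It converges linearly if two scalar parameters are small enough, and superlinearly if two problem-dependent integers are also chosen suitably. The results apply to spin--orbit coupled condensates, for which we exhibit ground states that violate the Morse--Bott condition.
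\end{abstract}

\section{Introduction}

We are concerned with the computation of minimizers $\bfu$ of an energy $E$ on the $\bfL^2$-unit sphere, where $E$ does not change under the rotations $\bfu\mapsto\exp(\ci\omega)\bfu$. Such minimizers are eigenfunctions of the nonlinear problem $E'(\bfu)=\lambda\I\bfu$. The symmetry forces the constrained Hessian to vanish in the direction $\ci\bfu$, and $\bfu$ is called quasi-isolated if its kernel contains no further direction. Our subject is the behaviour of inverse iterations when the kernel is larger.

The standard examples are Gross--Pitaevskii energies for Bose--Einstein condensates; see the survey~\cite{HJ25}. In these models, a larger kernel can be caused by additional symmetries or by special values of the parameters. For Riemannian gradient methods, local linear convergence was shown in~\cite{HY24} under quasi-isolation and in~\cite{FT25,HSY25} under conditions of Morse--Bott type, which require the kernel to be tangent to a manifold of minimizers. For rotating condensates, Feng, Henning and Tang~\cite{FHT26} proved that the Morse--Bott condition is also necessary for linear convergence of preconditioned Riemannian gradient methods. When it fails, they obtain a sublinear rate for analytic energies. In finite dimensions, superlinear convergence of regularized Newton methods is known under the Morse--Bott condition~\cite{RB23}, and nearly linear convergence of a gradient method is known under quartic growth~\cite{DDJ24}. For polynomial systems, deflation treats singular solutions by enlarging the system with derivatives, based on rank decisions~\cite{HW13,LVZ06}.

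The $J$-method is due to Jarlebring, Kvaal and Michiels~\cite{JKM14} and was carried over to function spaces in~\cite{AHP20}. The work closest to ours is that of Henning and Huynh~\cite{HH26}. At a quasi-isolated ground state, they bound the error modulo the phase by $C_\eps(\rho+\eps)^n$, where $\rho$ is a quotient of spectral distances. Quasi-isolation does not follow from the model assumptions, and in~\cite{HH26} it is checked numerically.

We develop a local theory without this hypothesis. The other structural assumptions of~\cite{HH26}, including a G\r{a}rding inequality, remain in force. For the unmodified method and the same range of shifts, Theorem~\ref{thm:linear} shows that a uniform linear estimate is equivalent to the Morse--Bott condition. It removes both the $\eps$ and the quotient metric, so it is stronger than the result of~\cite{HH26} even at quasi-isolated states. Theorem~\ref{thm:degenerate} covers all other ground states of analytic energies: there the method is locally convergent exactly when the shift lies below $\lambda$.

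Our main result, Theorem~\ref{thm:anchored}, passes the Morse--Bott threshold. For analytic energies it gives linear and superlinear local convergence of a modified $J$-method, with no assumption on the dimension of the kernel, on the order of growth of $E$, or on the shape of the set of minimizers. The method uses only $E'$ and $E''$. It requires a generic auxiliary function near the ground state and parameters whose admissible range depends on the problem. Section~\ref{sec:application} shows that the degenerate case occurs in the spin--orbit coupled model treated in~\cite{HH26}.

Several of our tools are borrowed. The reduction to the kernel follows Simon~\cite{Si83}, and the finite-length argument is that of \L ojasiewicz in the discrete form of~\cite{AMA05}. The distinction between fast and slow orbits is familiar from evolution equations~\cite{AS88,CH24}. The modified method follows a Tikhonov-type path, which is made regular by Sard's theorem as in~\cite{CMY78}. Extrapolation in a fractional power of the path parameter is the idea of the power series endgame of Morgan, Sommese and Wampler~\cite{MSW92}.

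\section{Mathematical setting and problem formulation}

We regard $\bfL^2:=L^2(\D,\C^N)$ and $\bfH:=H^1_0(\D,\C^N)$ as real Hilbert spaces. We write $(\bfv,\bfw):=\Re\int_\D\bfv\cdot\overline{\bfw}$, denote the $\bfL^2$-norm by $\|\cdot\|_0$, and set $\I\bfv:=(\bfv,\cdot)$. The symbol $\|\cdot\|$ stands for the full $H^1$-norm and for the associated dual and operator norms. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

\subsection{Minimization problem}

A \emph{ground state} is a minimizer of $E:\bfH\to\R$ on $\Sph:=\{\bfv\in\bfH:\|\bfv\|_0=1\}$. The following hypotheses of~\cite{HH26} are assumed throughout.
\begin{enumerate}[label={(A\arabic*)},series=ass]
\item\label{A1} The domain $\D\subset\R^d$, $d\in\{2,3\}$, is bounded and Lipschitz.
\item\label{A2} $E$ is of class $C^3$ and weakly lower semicontinuous, and its restriction to $\Sph$ is coercive and bounded from below.
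\item\label{A3} $E(\exp(\ci\omega)\bfv)=E(\bfv)$ for all $\bfv\in\bfH$ and $\omega\in\R$.
\end{enumerate}

\subsection{Optimality conditions and degeneracy}

For $\bfv\in\Sph$ let $\lambda(\bfv):=\langle E'(\bfv),\bfv\rangle$ and $T_{\bfv}\Sph:=\{\eta\in\bfH:(\bfv,\eta)=0\}$. Ground states belong to the set of normalized eigenfunctions
\[
\M:=\{\bfv\in\Sph:E'(\bfv)=\lambda(\bfv)\I\bfv\}.
\]
For $\bfu\in\M$ we abbreviate $\lambda:=\lambda(\bfu)$. The constrained Hessian is the form $E''(\bfu)-\lambda\I$ on $T_{\bfu}\Sph\times T_{\bfu}\Sph$. It is positive semidefinite at a ground state, and its kernel $K(\bfu)$ always contains $\ci\bfu$. Quasi-isolation of a ground state is the condition
\begin{enumerate}[resume*=ass]
\item\label{A4} $K(\bfu)=\R\,\ci\bfu$,
\end{enumerate}
which we do not assume. We call $\bfu\in\M$ \emph{Morse--Bott} if $\M$ contains a $C^1$-submanifold through $\bfu$ of dimension $\dim K(\bfu)$. Under~\ref{A4} the phase orbit is such a manifold.

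\section{Nonlinear inverse iterations}

\subsection{The $J$-method with a fixed shift}

The $J$-operator is the derivative of $\bfv\mapsto\|\bfv\|_0E'(\bfv/\|\bfv\|_0)$. At $\bfv\in\Sph$ it is given by
\begin{equation}\label{eq:J}
\J(\bfv)\bfz=E''(\bfv)\bfz+(\bfv,\bfz)\big(E'(\bfv)-E''(\bfv)\bfv\big).
\end{equation}
We put $\J_\sigma(\bfv):=\J(\bfv)-\sigma\I$, and let $\Lambda(\bfv)$ be the set of $\mu\in\R$ for which $\J_\mu(\bfv)$ is not injective. At the target $\bfu\in\M$ we use two further assumptions. The first is taken from~\cite{HH26}. The second is needed only where stated.
\begin{enumerate}[resume*=ass]
\item\label{A5} There are $c_1,c_2>0$ with $\langle\J(\bfu)\bfz,\bfz\rangle\ge c_1\|\bfz\|^2-c_2\|\bfz\|_0^2$ for all $\bfz\in\bfH$.
\item\label{A6} $E$ is real analytic in an $\bfH$-neighbourhood of $\bfu$.
\end{enumerate}

\begin{definition}[$J$-method]
Given $\bfu^0\in\Sph$ and $\sigma\ne\lambda$, the iterates are
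\begin{equation}\label{eq:iteration}
\bfu^{n+1}:=\operatorname{sgn}(\lambda-\sigma)\,
\frac{\J_\sigma(\bfu^n)^{-1}\I\bfu^n}{\|\J_\sigma(\bfu^n)^{-1}\I\bfu^n\|_0}.
\end{equation}
\end{definition}

For $\bfv\in\M$ near $\bfu$ define
\[
\rho(\bfv):=\frac{|\lambda(\bfv)-\sigma|}{\min\{|\mu-\sigma|:\mu\in\Lambda(\bfv),\ \mu\ne\lambda(\bfv)\}}.
\]
The shift is \emph{admissible} if $\sigma\notin\Lambda(\bfu)$ and $\rho(\bfu)<1$. At a ground state every $\sigma<\lambda$ is admissible, by Lemma~\ref{lem:spectrum} below. For a ground state satisfying~\ref{A4} and~\ref{A5} and an admissible shift, \cite[Theorem~3.4]{HH26} gives
\begin{equation}\label{eq:HH}
\min_{\omega\in\R}\|\bfu^n-\exp(\ci\omega)\bfu\|\le C_\eps(\rho(\bfu)+\eps)^n\|\bfu^0-\bfu\|
\end{equation}
for every $\eps>0$ and all $\bfu^0$ in an $\eps$-dependent neighbourhood of $\bfu$. We begin with a sharper form of this result.

\begin{theorem}[Linear convergence for a fixed shift]\label{thm:linear}
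Assume \ref{A1}--\ref{A3}, let $\bfu\in\M$ satisfy~\ref{A5}, and let $\sigma$ be admissible.
\begin{enumerate}[label=(\roman*)]
\item If $\bfu$ is Morse--Bott, there are a neighbourhood $U\subset\Sph$ of $\bfu$ and $C>0$ such that, for every $\bfu^0\in U$, the iterates~\eqref{eq:iteration} converge to some $\bfu^\infty\in\M$ with $E(\bfu^\infty)=E(\bfu)$, and
\begin{equation}\label{eq:sharp}
\|\bfu^n-\bfu^\infty\|\le C\rho(\bfu^\infty)^n\|\bfu^0-\bfu\|\qquad(n\ge0).
\end{equation}
Here $\rho(\bfu^\infty)\to\rho(\bfu)$ as $\bfu^0\to\bfu$. Under~\ref{A4}, $\bfu^\infty$ is a phase rotation of $\bfu$, and \eqref{eq:HH} holds with $\eps=0$.
\item Conversely, suppose that for some $\varrho<1$ and $C>0$, all $\bfu^0$ near $\bfu$ generate convergent iterates with $\|\bfu^n-\bfu^\infty\|\le C\varrho^n\|\bfu^0-\bfu\|$ for $n\ge0$. Then $\bfu$ is Morse--Bott.
\end{enumerate}
\end{theorem}

\begin{theorem}[Fixed shifts at degenerate ground states]\label{thm:degenerate}
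Assume \ref{A1}--\ref{A3}. Let $\bfu$ be a ground state that satisfies \ref{A5} and \ref{A6} and is not Morse--Bott, and let $\sigma$ be admissible.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma<\lambda$, there are $C,\alpha>0$ such that, for all $\bfu^0$ near $\bfu$, the iterates~\eqref{eq:iteration} converge to a ground state $\bfu^\infty$ with $\|\bfu^n-\bfu^\infty\|\le Cn^{-\alpha}$. Every neighbourhood of $\bfu$ contains an initial value for which
\[
\bfu^\infty=\bfu\qquad\text{and}\qquad\liminf_{n\to\infty}\,n^{1/2}\|\bfu^n-\bfu\|>0.
\]
\item If $\sigma>\lambda$, there is a neighbourhood $W\subset\Sph$ of $\bfu$ such that the iterates leave $W$ for all $\bfu^0$ in an open and dense subset of $W$.
\end{enumerate}
\end{theorem}

\subsection{The anchored $J$-method}

To obtain fast convergence at every ground state, we must therefore change the iteration. Fix an \emph{anchor} $\bfw\in\bfL^2$, for example a slightly perturbed initial guess. For $\tau\ge0$ set
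\[
E_\tau(\bfv):=E(\bfv)+\tfrac\tau2\big(1-(\bfv,\bfw)^2\big),\qquad
\lambda_\tau(\bfv):=\langle E_\tau'(\bfv),\bfv\rangle .
\]
Replacing $E$ by $E_\tau$ in~\eqref{eq:J} adds a shift of rank one to the $J$-operator. For $\bfv\in\Sph$ we define the corresponding step by $\Phi^\tau_\sigma(\bfv):=\bfz/\|\bfz\|_0$, where $(\bfz,\mu)\in\bfH\times\R$ solves the linear system
\begin{equation}\label{eq:bordered}
\J_\sigma(\bfv)\bfz-\tau(\bfw,\bfz)\I\bfw=\mu\,\I\bfv,\qquad(\bfz,\bfv)=1.
\end{equation}
This bordered form of inverse iteration fixes the sign and can be used with Rayleigh shifts. For $\tau=0$, admissible $\sigma$ and $\bfv$ near $\bfu$, it is the step~\eqref{eq:iteration}; see Lemma~\ref{lem:step}.

\begin{definition}[Anchored $J$-method]\label{def:anchored}
Let $\bfu^0\in\Sph$, $\sigma<\lambda$ and $\tau,\delta>0$.

\emph{Start-up.} Iterate $\Phi_\sigma^\tau$ from $\bfu^0$, and let $\bfv^0$ be the first iterate with $\|E_\tau'(\bfv^0)-\lambda_\tau(\bfv^0)\I\bfv^0\|\le\delta$.

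\emph{Continuation.} For $n\ge1$ set
\[
\bfp^n:=\hat\bfp^n/\|\hat\bfp^n\|_0,\qquad\sigma_n:=\lambda_{\tau_n}(\bfp^n),\qquad\bfv^n:=\Phi^{\tau_n}_{\sigma_n}(\bfp^n),
\]
with $\tau_n$ and $\hat\bfp^n$ given by one of two schedules.
\begin{itemize}
\item[\rm(L)] Let $\tau_n:=\tau\exp(-\delta n)$, $m_n:=\lceil n/4\rceil$ and
$\hat\bfp^n:=\sum_{i=1}^{m_n}(-1)^{i-1}\binom{m_n}{i}\bfv^{n-i}$.
\item[\rm(S)] Fix integers $Q,m\ge1$. Let $\kappa:=(3/2)^{1/m}$ and $\tau_n:=\tau\exp(-\delta\kappa^n)$ for $n\in\mathbb Z$, and let $\bfv^n:=\bfv^0$ for $n<0$. Then $\hat\bfp^n$ is the value at $\tau_n^{1/Q}$ of the polynomial of degree less than $m$ that interpolates the pairs $(\tau_j^{1/Q},\bfv^j)$, $n-m\le j<n$.
\end{itemize}
\end{definition}

We call a subset $\B_0$ of an open ball $\B\subset\bfL^2$ \emph{generic} if it is a dense $G_\delta$-set and $\B\setminus\B_0$ meets each translate of the finite-dimensional space $K(\bfu)$ in a Lebesgue null set.

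\begin{theorem}[Fast convergence without nondegeneracy]\label{thm:anchored}
Assume \ref{A1}--\ref{A3}, let $\bfu$ be any ground state satisfying \ref{A5} and \ref{A6}, and let $\sigma<\lambda$. There are a neighbourhood $U\subset\Sph$ of $\bfu$ and a generic subset $\B_0$ of an $\bfL^2$-ball around $\bfu$ such that each anchor $\bfw\in\B_0$ admits integers $q,\nu\ge1$ with the following property.

Use schedule {\rm(L)}, or schedule {\rm(S)} with $Q$ a multiple of $q$ and $m>3\nu Q$. Let $\tau$ be sufficiently small, and let $\delta$ be sufficiently small depending on $\tau$. Then, for all $\bfu^0\in U$, the anchored $J$-method is well defined, the start-up takes at most $C\delta^{-2}$ steps, and there is a ground state $\bfu^\infty$ with
\[
\|\bfv^n-\bfu^\infty\|\le
\begin{cases}
C\exp(-\delta n/q)&\text{for {\rm(L)}},\\[0.2em]
C\exp(-\delta\kappa^n/q)&\text{for {\rm(S)}}.
\end{cases}
\]
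The constant $C$ and the thresholds for $\tau$ and $\delta$ do not depend on $\bfu^0$ or $n$.
\end{theorem}

Schedule (L) thus converges linearly, with extrapolation weights that use no information about the degeneracy. Schedule (S) has finite memory and R-order at least $\kappa>1$. Its conditions hold for $Q=M!$ and $m=MQ$ whenever $M$ is large enough. Since $H^1_0\hookrightarrow L^4$, the upper error bounds in all three theorems carry over to the component densities in $L^2$.

The thresholds in Theorem~\ref{thm:anchored} depend on the problem and on the anchor, and we do not compute them. The result concerns exact arithmetic. We make no claim about rounding errors or practical efficiency.

\section{Properties of the $J$-operator}

In this section $\bfu\in\M$ satisfies~\ref{A5}. Let $X:=T_{\bfu}\Sph$, let $P\bfz:=\bfz-(\bfz,\bfu)\bfu$, and let $A:X\to X^*$ be the restriction of the form $E''(\bfu)$ to $X\times X$.

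\begin{lemma}[Spectral structure]\label{lem:spectrum}
The set $\Lambda(\bfu)$ is the spectrum of $A$ with respect to the $\bfL^2$-inner product, and $K(\bfu)$ has finite dimension. For $\sigma\notin\Lambda(\bfu)$, the operator $\J_\sigma(\bfu)$ is invertible and $P\J_\sigma(\bfu)^{-1}P^*=(A-\sigma\I)^{-1}$. Moreover,
\begin{equation}\label{eq:T}
S_{\bfu}:=(\lambda-\sigma)P\J_\sigma(\bfu)^{-1}\I P
\end{equation}
is bounded from $\bfL^2$ to $\bfH$, and compact and self-adjoint on $\bfL^2$. It is the identity on $K(\bfu)$ and has $\bfL^2$-norm $\rho(\bfu)$ on $K(\bfu)^\perp$.
\end{lemma}

\begin{proof}
By~\eqref{eq:J} and~\ref{A5}, the symmetric form $A$ satisfies a G\r{a}rding inequality. Since $\bfH$ embeds compactly into $\bfL^2$, it has a complete $\bfL^2$-orthonormal system of eigenfunctions, with eigenvalues tending to infinity. One of the eigenvalues is $\lambda$, with eigenspace $K(\bfu)$. For $s\in\R$ and $\eta\in X$,
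\[
\J_\sigma(\bfu)(s\bfu+\eta)=s(\lambda-\sigma)\I\bfu+(E''(\bfu)-\sigma\I)\eta .
\]
Hence $\J_\sigma(\bfu)$ is block triangular on $\R\bfu\oplus X$, with diagonal blocks $\lambda-\sigma$ and $A-\sigma\I$. This proves the claims about $\Lambda(\bfu)$ and the inverse. It also shows that $S_{\bfu}$ multiplies the eigenfunctions of $A$ with eigenvalue $\mu$ by $(\lambda-\sigma)/(\mu-\sigma)$, which gives the rest.
\end{proof}

By continuity, \ref{A5} and the invertibility of $\J_\sigma$ persist at all $\bfv\in\M$ near $\bfu$, with uniform bounds. Formula~\eqref{eq:T} shows that $S_{\bfv}$ depends continuously on $\bfv$ in operator norm.

We describe $\Sph$ near $\bfu$ by the chart $\chi(\zeta):=(\bfu+\zeta)/\|\bfu+\zeta\|_0$, $\zeta\in X$, and set
\[
F_\tau(\zeta):=E_\tau(\chi(\zeta))-E(\bfu),\qquad F:=F_0 .
\]
If $\zeta$ is a critical point of $F_\tau$ and $\bfv=\chi(\zeta)$, then
\begin{equation}\label{eq:hessian}
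F_\tau''(\zeta)=\chi'(\zeta)^*\big(E_\tau''(\bfv)-\lambda_\tau(\bfv)\I\big)\chi'(\zeta).
\end{equation}
This follows from $E_\tau'(\bfv)=\lambda_\tau(\bfv)\I\bfv$ and $(\bfv,\chi''(\zeta)[\eta,\eta])=-\|\chi'(\zeta)\eta\|_0^2$. In particular, $F''(0)=A-\lambda\I$. The next lemma is a version of the relation between inverse iteration and Newton-type steps observed in~\cite{JKM14}.

\begin{lemma}[The step in local coordinates]\label{lem:step}
Let $\bfv=\chi(\zeta)$ and $G:=\chi'(\zeta)^*(E_\tau''(\bfv)-\sigma\I)\chi'(\zeta)$. Suppose that $G$ is invertible, and put $\eta:=-G^{-1}F_\tau'(\zeta)$ and $\vartheta:=(\zeta,\eta)/(1+\|\zeta\|_0^2)$. Then~\eqref{eq:bordered} is uniquely solvable. If $\vartheta<1$, then $\Phi_\sigma^\tau(\bfv)=\chi(\zeta^+)$ with
\begin{equation}\label{eq:step}
\zeta^+=\zeta+(1-\vartheta)^{-1}\eta .
\end{equation}
For $\tau=0$, fixed $\sigma\notin\Lambda(\bfu)$ and small $\zeta$, this is the step~\eqref{eq:iteration}. In that case $\zeta\mapsto\zeta^+$ is of class $C^1$, and
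\begin{equation}\label{eq:expansion}
\zeta^+=\zeta-(A-\sigma\I)^{-1}F'(\zeta)+O\big(\|\zeta\|\,\|F'(\zeta)\|\big)=S_{\bfu}\zeta+O(\|\zeta\|^2).
\end{equation}
The constants are uniform when the base point of the chart varies in $\M$ near $\bfu$.
\end{lemma}

\begin{proof}
Write $\bfz=\bfv+\bfd$ with $\bfd\in T_{\bfv}\Sph$. By~\eqref{eq:J}, system~\eqref{eq:bordered} says that $E_\tau'(\bfv)+(E_\tau''(\bfv)-\sigma\I)\bfd$ vanishes on $T_{\bfv}\Sph$ and that
$\mu=\lambda_\tau(\bfv)-\sigma+\langle E''_\tau(\bfv)\bfd,\bfv\rangle$.
Since $\chi'(\zeta):X\to T_{\bfv}\Sph$ is an isomorphism, the unique solution is
\[
\bfd=\chi'(\zeta)\eta=\big(\eta-\vartheta(\bfu+\zeta)\big)/\|\bfu+\zeta\|_0 .
\]
Thus $\bfz$ is a positive multiple of $(1-\vartheta)(\bfu+\zeta)+\eta$, which proves~\eqref{eq:step}.

For $\tau=0$ and small $\zeta$, the number $\mu$ is close to $\lambda-\sigma$ and $\bfz=\mu\J_\sigma(\bfv)^{-1}\I\bfv$, so we recover~\eqref{eq:iteration}. Finally, $G$ is a $C^1$-function of $\zeta$ with $G=A-\sigma\I+O(\|\zeta\|)$, and $F'(\zeta)=(A-\lambda\I)\zeta+O(\|\zeta\|^2)$. This gives~\eqref{eq:expansion}, with constants that depend only on local bounds for $\J_\sigma^{-1}$ and for the derivatives of $E$ up to order three.
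\end{proof}

We now separate the kernel. Let $K:=K(\bfu)$, $k:=\dim K$ and $Y:=X\cap K^\perp$. On $K$ we use the $\bfL^2$-inner product and denote its norm by $|\cdot|$. The form $F''(0)$ defines an isomorphism $Y\to Y^*$. By the implicit function theorem, there is a $C^2$-map $g$ from a neighbourhood of $0\in K$ to $Y$, with $g(0)=0$ and $g'(0)=0$, such that $F'(x+g(x))$ vanishes on $Y$. We introduce coordinates $(x,y)\in K\times Y$ and the \emph{reduced energy} $f$ by
\[
\zeta=x+g(x)+y,\qquad f(x):=F(x+g(x)).
\]

\begin{lemma}[Reduction to the kernel]\label{lem:reduction}
The function $f$ and its first two derivatives vanish at $0$. For small $\zeta$,
\begin{equation}\label{eq:reduction}
F'(\zeta)=\I\nabla f(x)+F''(0)y+O(\|\zeta\|\|y\|),\qquad\|F'(\zeta)\|\asymp|\nabla f(x)|+\|y\|.
\end{equation}
The state $\bfu$ is Morse--Bott if and only if $f\equiv0$ near $0$. Under~\ref{A6}, $f$ is analytic, and there is $\theta\in(\frac12,1)$ such that, near the origin,
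\begin{equation}\label{eq:loj}
|f(x)|^\theta\le C|\nabla f(x)|,\qquad|F(\zeta)|^\theta\le C\|F'(\zeta)\|.
\end{equation}
\end{lemma}

\begin{proof}
The functionals $F'(x+g(x))$ and $\I\nabla f(x)$ vanish on $Y$ and agree on $K$, so they are equal. This gives $\nabla f(0)=0$, $\nabla^2f(0)=0$ and, by Taylor's formula, the first relation in~\eqref{eq:reduction}. Restricting it to $K$ and to $Y$ gives the second.

Near $\bfu$, the set $\M$ is therefore described by $y=0$ and $\nabla f(x)=0$. A $k$-dimensional submanifold of the $k$-dimensional graph $\{y=0\}$ is open in it. This proves the characterization of the Morse--Bott property.

Under~\ref{A6}, the analytic implicit function theorem applies. The first estimate in~\eqref{eq:loj} is then the \L ojasiewicz inequality~\cite{Lo63}. The second follows from the first, from~\eqref{eq:reduction} and from $F(\zeta)=f(x)+O(\|y\|^2)$.
\end{proof}

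\section{Proof of local convergence for fixed shifts}

\subsection{Fast and slow orbits}

Let $\sigma$ be admissible and $h:=(\lambda-\sigma)^{-1}$. A superscript $+$ refers to the image under one step of~\eqref{eq:iteration}.

\begin{lemma}[Invariant cones]\label{lem:cones}
Let $\rho(\bfu)<t<1$ and $0<\eps<\min\{1-t,|h|/2\}$. There is an equivalent norm $\|\cdot\|_*$ on $Y$ such that the following holds on every sufficiently small box $W=\{|x|\le r,\ \|y\|_*\le r\}$, where $a:=|\nabla f(x)|$ and $b:=\|y\|_*$.
\begin{enumerate}[label=(\alph*)]
\item $|x^+-x+h\nabla f(x)|\le\eps\max\{a,b\}$.
\item If $a\le b$, then $b^+\le tb$. If $a>b$, then $a^+\ge(1-\eps)a>b^+$.
\item If two points satisfy $\|y-\tilde y\|_*\le|x-\tilde x|$, then so do their images, and $|x^+-\tilde x^+|\ge(1-\eps)|x-\tilde x|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:spectrum}, $\|S_{\bfu}^ny\|\le C\rho(\bfu)^n\|y\|$ on $Y$. We can therefore choose $\|\cdot\|_*$ so that $S_{\bfu}|_Y$ has norm less than $t$. Inserting~\eqref{eq:reduction} into~\eqref{eq:expansion} and using $g'=O(r)$, we find
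\[
x^+=x-h\nabla f(x)+O(r\max\{a,b\}),\qquad y^+=S_{\bfu}y+O(r\max\{a,b\}).
\]
For small $r$ this gives (a) and $b^+\le t\max\{a,b\}$. Since $\nabla^2f=O(r)$, it also gives $|a^+-a|\le\eps\max\{a,b\}$, and (b) follows.

The step is of class $C^1$, so it differs from $(x,y)\mapsto(x,S_{\bfu}y)$ by a map whose Lipschitz constant on $W$ tends to zero with $r$. In the situation of (c) we obtain $\|y^+-\tilde y^+\|_*\le t|x-\tilde x|$ and $|x^+-\tilde x^+|\ge(1-\eps)|x-\tilde x|$.
\end{proof}

An orbit that stays in $W$ is thus of one of two types. It is \emph{slow} if $a_n>b_n$ from some index on. Otherwise $a_n\le b_n$ for all $n$, and we call it \emph{fast}. By (a) and (b), a fast orbit converges, and
\begin{equation}\label{eq:fast}
|x_n-x_\infty|+b_n\le Ct^nb_0,\qquad\nabla f(x_\infty)=0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(i) Choose $t$ with $t^2<\rho(\bfu)<t$, and put $e:=\|\bfu^0-\bfu\|$. Since $f\equiv0$, we have $b^+\le tb$ and $|x^+-x|\le\eps b$ on $W$. For small $e$ the orbit therefore stays in $W$. It converges to some $\bfv=\bfu^\infty\in\M$ with $E(\bfv)=E(\bfu)$ and $\|\bfu^n-\bfv\|\le Cet^n$.

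Near $\bfu$, the set $\M$ is a $k$-dimensional manifold of critical points, so $\dim K(\bfv)\ge k$. The $(k+1)$-st singular value of $S_{\bfv}$ is continuous in $\bfv$ and equals $\rho(\bfu)<1$ at $\bfv=\bfu$. Hence $\dim K(\bfv)=k$, and this singular value is $\rho(\bfv)$. In particular $\rho(\bfv)\to\rho(\bfu)$ as $e\to0$, and $t^2/\rho(\bfv)$ stays below a constant smaller than one.

Let $\zeta_n$ now denote the coordinate of $\bfu^n$ in the chart based at $\bfv$. By~\eqref{eq:expansion},
\begin{equation}\label{eq:recentered}
\zeta_{n+1}=S_{\bfv}\zeta_n+O(et^{2n}).
\end{equation}
Let $\Pi$ be the $\bfL^2$-projection onto $K(\bfv)$. Summing~\eqref{eq:recentered} from $0$ to $n-1$ on $K(\bfv)^\perp$, and from $n$ to infinity on $K(\bfv)$, gives
\[
\|\zeta_n-\Pi\zeta_n\|_0\le Ce\Big(\rho(\bfv)^n+\sum_{j<n}\rho(\bfv)^{n-1-j}t^{2j}\Big),\qquad
\|\Pi\zeta_n\|_0\le Ce\sum_{j\ge n}t^{2j}.
\]
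Both right-hand sides are at most $Ce\rho(\bfv)^n$. As $S_{\bfv}:\bfL^2\to\bfH$ is uniformly bounded, one more application of~\eqref{eq:recentered} yields~\eqref{eq:sharp}. Under~\ref{A4}, the one-dimensional manifold $\M$ coincides near $\bfu$ with the phase orbit, on which $\rho$ is constant by~\ref{A3}.

(ii) Choose $\eps$ in Lemma~\ref{lem:cones} with $1-\eps>\varrho$. The hypothesis implies $\|\bfu^n-\bfu\|\le(2C+1)\|\bfu^0-\bfu\|$, so orbits that start close to $\bfu$ stay in $W$. If $\bfu$ is not Morse--Bott, there are arbitrarily small initial values $(x_0,0)$ with $a_0>0$. For these, (a) and (b) give
\[
|x_{n+1}-x_n|\ge\tfrac12|h|a_n\ge\tfrac12|h|(1-\eps)^na_0 .
\]
This contradicts the assumed bound of order $\varrho^n$.
\end{proof}

\subsection{Energy decay}

The next lemma includes the anchor term, so that it also covers the start-up of the anchored method.

\begin{lemma}[Trapping]\label{lem:trapping}
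Let $\bfu$ be a ground state satisfying \ref{A5} and \ref{A6}, and let $\sigma<\lambda$. For each sufficiently small $r>0$ there is $r_1\in(0,r]$ with the following property. If $\|\zeta_0\|\le r_1$, $0\le\tau\le r_1$ and $\|\bfw-\bfu\|_0\le r_1$, then the iterates $\chi(\zeta_n)$ of $\Phi_\sigma^\tau$ are well defined, and
\[
\|\zeta_n\|\le r\quad\text{for all }n,\qquad\sum_{n\ge0}\|F_\tau'(\zeta_n)\|^2\le C.
\]
For $\tau=0$ we have in addition
\begin{equation}\label{eq:length}
\sum_{j\ge n}\|\zeta_{j+1}-\zeta_j\|\le CF(\zeta_n)^{1-\theta},\qquad
F(\zeta_{n+1})\le F(\zeta_n)-cF(\zeta_n)^{2\theta}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: descent.} The form $G_0:=A-\sigma\I$ is coercive, and $0\le F''(0)\le G_0$. Let $\|\zeta\|\le r$ and $\Delta:=\zeta^+-\zeta$. By~\eqref{eq:step}, $F_\tau'(\zeta)=-(1-\vartheta)G\Delta=-(G_0+O(r))\Delta$. For small $r$ we obtain $\|\Delta\|\asymp\|F_\tau'(\zeta)\|=O(r)$ and
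\begin{equation}\label{eq:descent}
F_\tau(\zeta^+)-F_\tau(\zeta)=-\langle G_0\Delta,\Delta\rangle+\tfrac12\langle F''(0)\Delta,\Delta\rangle+O(r\|\Delta\|^2)\le-c\|\Delta\|^2 .
\end{equation}
Since $F_\tau\ge-C\tau$, the bound on the sum of squares follows once we know that the iterates stay in the ball of radius $r$.

\emph{Step 2: large gradients.} We have $\|F_\tau'-F'\|\le C\tau$ near the origin. If $\|F'(\zeta)\|\ge C_1\tau$ with a sufficiently large constant $C_1$, then $\|\Delta\|\asymp\|F'(\zeta)\|$ and
\[
F(\zeta)-F(\zeta^+)\ge c\|\Delta\|^2-C\tau\|\Delta\|\ge c\|F'(\zeta)\|\|\Delta\|.
\]
Using $F\ge0$, \eqref{eq:loj} and the concavity of $s\mapsto s^{1-\theta}$, we get
\[
\|\Delta\|\le C\big(F(\zeta)^{1-\theta}-F(\zeta^+)^{1-\theta}\big).
\]
Let $n_1\le\infty$ be the first index with $\|F'(\zeta_{n_1})\|<C_1\tau$. If $r_1$ is small, induction gives
\begin{equation}\label{eq:firststage}
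\|\zeta_n\|\le\|\zeta_0\|+CF(\zeta_0)^{1-\theta}\le r\qquad\text{for }n\le n_1 .
\end{equation}
For $\tau=0$ we have $n_1=\infty$, and the preceding estimates give~\eqref{eq:length}.

\emph{Step 3: small gradients.} Suppose that $n_1<\infty$, so that $\tau>0$. Put $D(\zeta):=\frac12\|\zeta\|_0^2/(1+\|\zeta\|_0^2)$. Then $F_\tau=F+\tau D+O(\tau r_1)$. By~\eqref{eq:loj}, $F(\zeta_{n_1})\le C\tau^{1/\theta}$. Together with~\eqref{eq:firststage} and $\theta<1$, this shows $F_\tau(\zeta_{n_1})\le\tau\,o(1)$ as $r_1\to0$. If $n>n_1$ and all earlier iterates lie in the ball of radius $r$, then~\eqref{eq:descent} implies
\[
F(\zeta_n)+\tau D(\zeta_n)\le\tau\,o(1),
\]
uniformly in $n$. Both terms on the left are nonnegative, so $F(\zeta_n)+D(\zeta_n)=o(1)$. We also know that $\|\zeta_n\|\le Cr$. On that ball, Taylor's formula and the G\r{a}rding inequality give $\|\zeta\|^2\le C(F(\zeta)+D(\zeta))$. Hence $\|\zeta_n\|\le r$ for small $r_1$, which closes the induction.
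\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degenerate}]
Fix $t$, $\eps$ and $W$ as in Lemma~\ref{lem:cones}, with $W$ so small that $f$ is analytic and \eqref{eq:loj} holds on it. Since $f\not\equiv0$, the set $\{\nabla f=0\}$ has empty interior.

(i) By~\eqref{eq:length}, orbits that start near $\bfu$ stay in $W$ and satisfy $F(\zeta_n)\le Cn^{-1/(2\theta-1)}$. They converge to ground states, with $\alpha=(1-\theta)/(2\theta-1)$.

To find a slow orbit, take a small $s>0$. For $|x|\le s$ let $\psi_n(x)$ be the $K$-component of the $n$-th iterate of $(x,0)$. These maps are continuous, fix the origin, and are injective by Lemma~\ref{lem:cones}(c). They converge uniformly to a map $\psi$ with values in $\{\nabla f=0\}$.

Suppose that $\psi$ has no zero on the sphere $|x|=s$. Then $|\psi_n|\ge c>0$ on this sphere for large $n$. By invariance of domain, the image of the open ball under $\psi_n$ is an open set. It contains $0$ and its boundary lies in the image of the sphere, so it contains $\{|x|<c\}$. By compactness and uniform convergence, so does the image of $\psi$. This is a contradiction.

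Thus some $(x_0,0)$ with $|x_0|=s$ has $x_n\to0$. The limit of this orbit is a critical point, so it is $\bfu$. Comparison with the constant orbit in (c) gives $|x_n|\ge(1-\eps)^ns$. This excludes~\eqref{eq:fast}, and the orbit is slow. As $f\ge0$ and $\nabla^2f(0)=0$, the cubic Taylor term of $f$ vanishes. For large $n$ we obtain $|x_{n+1}-x_n|\le Ca_n\le C|x_n|^3$, and hence $|x_{n+1}|^{-2}\le|x_n|^{-2}+C$. Therefore $|x_n|\ge cn^{-1/2}$.

(ii) Now $h<0$. The set $Z$ of points whose orbits stay in $W$ is closed. Along a slow orbit, Lemma~\ref{lem:cones}(a) and $\nabla^2f=O(r)$ give
\[
f(x_{n+1})\ge f(x_n)+\tfrac14|h|a_n^2,\qquad a_n>0,
\]
for large $n$, provided $W$ is small. Since $f$ is bounded, $a_n\to0$, and so $f(x_n)\to0$ by~\eqref{eq:loj}. This is impossible for a nonnegative, eventually strictly increasing sequence. Hence all orbits in $Z$ are fast.

If $Z$ had an interior point, it would contain a set $O\times\{y_0\}$ with $O\subset K$ open and nonempty. By~\eqref{eq:fast}, the map $x_0\mapsto x_\infty$ is continuous on $O$. It is also injective: two orbits with the same limit approach each other like $t^n$, whereas (c) bounds their distance from below by $(1-\eps)^n|x_0-\tilde x_0|$. By invariance of domain, $\{\nabla f=0\}$ would have an interior point. So $Z$ is nowhere dense.
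\end{proof}

\section{Proof of convergence for the anchored method}

We work under the hypotheses of Theorem~\ref{thm:anchored}. For a generic anchor, the critical points of $E_t$ near $\bfu$ turn out to lie on finitely many curves. Along these curves, the Rayleigh-shifted step converges quadratically in a tube whose width is a power of $t$. We then show that both predictors stay inside this tube.

\subsection{Branches of eigenfunctions}

\begin{lemma}[Branches]\label{lem:branches}
Let $r$ be sufficiently small, let $r_1$ be as in Lemma~\ref{lem:trapping}, and put $\B:=\{\bfw\in\bfL^2:\|\bfw-\bfu\|_0<r_1\}$. There is a generic set $\B_0\subset\B$ such that, for each $\bfw\in\B_0$, there are $\tau_*\in(0,1)$, integers $q,\nu\ge1$, constants $c,C>0$ and finitely many curves $\bfg:[0,\tau_*]\to\Sph$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\bfg(t)=\sum_{j\ge0}\bfc_jt^{j/q}$ with $\sum_j\|\bfc_j\|(2\tau_*)^{j/q}<\infty$, and $\bfg(0)$ is a ground state.
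\item Fix $\tau\in(0,\tau_*]$. If $\|\zeta\|\le r$ and $\|F_\tau'(\zeta)\|\le\delta$, then the distance from $\chi(\zeta)$ to the nearest of the points $\bfg(\tau)$ tends to zero as $\delta\to0$, uniformly in $\zeta$.
\item Let $0<t\le\tau_*$ and $\hat\bfp\in\bfH$ with $\|\hat\bfp-\bfg(t)\|\le ct^\nu$. Then the following step from $\bfp:=\hat\bfp/\|\hat\bfp\|_0$ is well defined, and
\begin{equation}\label{eq:newton}
\|\Phi^t_{\lambda_t(\bfp)}(\bfp)-\bfg(t)\|\le Ct^{-\nu}\|\hat\bfp-\bfg(t)\|^2 .
\end{equation}
\end{enumerate}
\end{lemma}

We use two standard facts about globally subanalytic sets, that is, sets definable from functions analytic near compact boxes; see~\cite{vdD86,vdDM96}. First, such a subset of $\R$ is a finite union of points and intervals. Second, let $\Gamma\subset\R^k\times(0,r_1]$ be a bounded set of this kind with finite fibres over the last coordinate $t$. Then, over a sufficiently small interval $(0,\tau_*]$, it is a finite union of graphs of convergent power series in $t^{1/q}$, for some integer $q\ge1$.

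\begin{proof}
\emph{Step 1: reduction with parameters.} The function $F_t(\zeta)$ is analytic in $(\zeta,t,\bfw)$ near $(0,0,\bfu)$. The implicit function theorem gives an analytic $Y$-valued map $g(x,t,\bfw)$, with $g(x,0,\bfw)=g(x)$, such that $F_t'(x+g(x,t,\bfw))$ vanishes on $Y$. Put
\[
f(x,t,\bfw):=F_t(x+g(x,t,\bfw)).
\]
For small $r$, these maps are defined whenever $|x|$, $|t|$ and $\|\bfw-\bfu\|_0$ are less than $2r$, and the $Y\times Y$-block of $F_t''$ has a uniformly bounded inverse. As in~\eqref{eq:reduction},
\begin{equation}\label{eq:reduction-t}
\|F_t'(x+g(x,t,\bfw)+y)\|\asymp|\nabla_xf(x,t,\bfw)|+\|y\|
\end{equation}
for $\|y\|=O(r)$. At $y=0$, the matrix $\nabla_x^2f$ is the Schur complement of the $Y\times Y$-block in $F_t''$.

\emph{Step 2: generic anchors.} Let $\bfv:=\chi(x+g(x,t,\bfw))$ and $\xi,\xi'\in K$. Since $F_t'$ vanishes on $Y$ at this point, we have $\partial_{\bfw}f[\xi']=-t(\bfv,\bfw)(\bfv,\xi')$. Consequently,
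\[
\partial_x\partial_{\bfw}f[\xi,\xi']=-t\big((\partial_x\bfv[\xi],\bfw)(\bfv,\xi')+(\bfv,\bfw)(\partial_x\bfv[\xi],\xi')\big).
\]
At $(0,0,\bfu)$ the expression in parentheses equals $(\xi,\xi')$. For small $r$ it therefore defines a nondegenerate form on $K$ throughout the region of Step~1. It follows that $(x,\xi')\mapsto\nabla_xf(x,t,\bfw+\xi')$ is a submersion for each fixed $t>0$.

For an integer $j>1/r_1$, let $\B_j$ be the set of $\bfw\in\B$ for which $f(\cdot,1/j,\bfw)$ has no degenerate critical point in $\{|x|\le r\}$. This set is open by compactness. By the parametric form of Sard's theorem, its complement in $\B$ meets each translate of $K$ in a null set. Hence $\B_0:=\bigcap_j\B_j$ is generic.

\emph{Step 3: proof of (a) and (b).} Fix $\bfw\in\B_0$. Consider the set of $t\in(0,r_1]$ for which $f(\cdot,t,\bfw)$ has a degenerate critical point in $\{|x|\le r\}$. It is globally subanalytic and contains none of the numbers $1/j$ with $j>1/r_1$, so it misses an interval $(0,\tau_*]$. For $t$ in this interval, the critical points in the ball are isolated and thus finite in number. After decreasing $\tau_*$, they form finitely many graphs $x(t)$, each a convergent power series in $t^{1/q}$.

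Define $\zeta(t):=x(t)+g(x(t),t,\bfw)$ and $\bfg(t):=\chi(\zeta(t))$. These curves are analytic in $t^{1/q}$ near zero, which gives the expansion in (a) after a further decrease of $\tau_*$. Since $\nabla f(x(0))=0$, inequality~\eqref{eq:loj} yields $f(x(0))=0$. So $\bfg(0)$ is a ground state. Property (b) follows from~\eqref{eq:reduction-t} and the compactness of $\{|x|\le r\}$.

\emph{Step 4: proof of (c).} The function $\det\nabla_x^2f(x(t),t,\bfw)$ is a convergent series in $t^{1/q}$ with no zeros in $(0,\tau_*]$. Its modulus is therefore at least $ct^\nu$, where the integer $\nu\ge1$ can be chosen common to all branches. The Schur complement formula gives
\[
\|F_t''(\zeta(t))^{-1}\|\le Ct^{-\nu}.
\]
Write $\bfp=\chi(\zeta(t)+e)$, so that $\|e\|\le C\|\hat\bfp-\bfg(t)\|$. We apply Lemma~\ref{lem:step} with the shift $\lambda_t(\bfp)$. By~\eqref{eq:hessian}, uniformly in $t$,
\[
G=F_t''(\zeta(t))+O(\|e\|),\qquad F_t'(\zeta(t)+e)=Ge+O(\|e\|^2).
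\]
If $t^{-\nu}\|e\|$ is below a small constant, then $G$ is invertible with $\|G^{-1}\|\le Ct^{-\nu}$. Hence $\eta=-e+O(t^{-\nu}\|e\|^2)$ and $\vartheta=O(\|e\|)$. Now~\eqref{eq:step} gives~\eqref{eq:newton}.
\end{proof}

\subsection{Accuracy of the extrapolation}

\begin{proof}[Proof of Theorem~\ref{thm:anchored}]
Take $r$, $r_1$ and $\B_0$ from Lemma~\ref{lem:branches}, and put $U:=\chi(\{\|\zeta\|<r_1\})$. Let $\bfw\in\B_0$ and $\tau\le\tau_*$. The residual in the stopping criterion vanishes on $\bfv=\chi(\zeta)$, and its composition with $\chi'(\zeta)$ is $F_\tau'(\zeta)$. The two norms are thus comparable. By Lemma~\ref{lem:trapping}, the start-up ends after at most $C\delta^{-2}$ steps.

Choose a branch $\bfg$ for which $\bfg(\tau)$ is nearest to $\bfv^0$, and set
\[
e_n:=\|\bfv^n-\bfg(\tau_n)\|.
\]
By Lemma~\ref{lem:branches}(b), $\|\bfv^0-\bfg(\tau)\|\to0$ as $\delta\to0$, uniformly in $\bfu^0$. As there are only finitely many branches, all constants below are independent of $\bfu^0$. With $\bfu^\infty:=\bfg(0)$ we have
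\begin{equation}\label{eq:total}
\|\bfv^n-\bfu^\infty\|\le e_n+C\tau_n^{1/q}.
\end{equation}

\medskip\noindent
\emph{Schedule {\rm(L)}.} We prove $e_n\le2^{-n}$ by induction. Assume this for all indices below $n$, and write $m=m_n$ and $\omega_j:=\exp(-j\delta/q)\in(0,1]$. By Lemma~\ref{lem:branches}(a), the extrapolation error for exact data is
\[
\sum_{i=0}^m(-1)^i\binom mi\bfg(\tau_{n-i})=\sum_{j\ge1}\bfc_j\tau^{j/q}\,\omega_j^{n-m}(\omega_j-1)^m .
\]
Since $n-m\ge3(m-1)$ and $m\ge n/4$, every $\omega\in(0,1]$ satisfies
\[
\omega^{n-m}(1-\omega)^m\le\big(\omega^3(1-\omega)\big)^{m-1}\le(27/256)^{m-1}\le10\,(2/3)^n .
\]
The errors in the data contribute at most
\[
\sum_{i=1}^m\binom mi2^{i-n}\le3^m2^{-n}\le3\,(2/3)^n .
\]
Hence $\|\hat\bfp^n-\bfg(\tau_n)\|\le C(2/3)^n$, with $C$ independent of $\delta$.

Restrict $\delta$ by $\exp(\nu\delta)\le11/10$, so that $\tau_n^{-\nu}\le\tau^{-\nu}(11/10)^n$. There is an index $n_0$, depending on $\tau$ but not on $\delta$, such that for $n\ge n_0$ Lemma~\ref{lem:branches}(c) applies and gives
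\[
e_n\le C\tau^{-\nu}\Big(\frac{11}{10}\cdot\frac49\Big)^n\le2^{-n}.
\]
It remains to treat the finitely many indices $n<n_0$. As $\delta\to0$, we have $\tau_n\to\tau$ and $e_0\to0$. The extrapolation weights sum to one, so repeated use of~\eqref{eq:newton} shows that these steps are well defined for small $\delta$ and that $e_n\to0$. Thus $e_n\le2^{-n}$ for all $n$ once $\delta$ is small. The claimed estimate follows from~\eqref{eq:total}.

\medskip\noindent
\emph{Schedule {\rm(S)}.} We first bound the Lagrange weights. With $s:=\delta\kappa^{n-m}/Q$, they are
\[
\prod_{\substack{0\le j<m\\ j\ne i}}\frac{\exp(-s\kappa^m)-\exp(-s\kappa^j)}{\exp(-s\kappa^i)-\exp(-s\kappa^j)},\qquad0\le i<m .
\]
Each factor is continuous in $s\in(0,\infty)$. It tends to $(\kappa^m-\kappa^j)/(\kappa^i-\kappa^j)$ as $s\to0$, and to $0$ or $1$ as $s\to\infty$. So the weights are bounded by a constant that depends only on $m$.

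Put $\ell:=m/Q>3\nu$. We prove $e_n\le\tau_n^\ell$ by induction. Suppose this holds for the $m$ indices preceding $n\ge1$. Because $q$ divides $Q$, the map $s\mapsto\bfg(s^Q)$ is analytic on a neighbourhood of $[0,\tau_*^{1/Q}]$. By the remainder formula for polynomial interpolation, the extrapolation error for exact data is at most
\[
C\prod_{j=n-m}^{n-1}\big(\tau_j^{1/Q}-\tau_n^{1/Q}\big)\le C\tau_{n-m}^\ell .
\]
The errors in the data also contribute at most $C\tau_{n-m}^\ell$. From $\kappa^m=3/2$ and $\tau\le1$ we get $\tau_{n-m}^{3/2}\le\tau_n$. Therefore
\[
\|\hat\bfp^n-\bfg(\tau_n)\|\le C\tau_n^{2\ell/3},
\]
with $C$ independent of $n$, $\tau$ and $\delta$. Since $\ell/3>\nu$ and $\tau_n\le\tau$, we can fix $\tau$ so small that Lemma~\ref{lem:branches}(c) applies and
\[
e_n\le C\tau_n^{4\ell/3-\nu}\le C\tau^{\ell/3-\nu}\,\tau_n^\ell\le\tau_n^\ell .
\]
For the initial indices $-m<n\le0$, we have $e_n\to0$ and $\tau_n\to\tau$ as $\delta\to0$. The bound therefore holds for them when $\delta$ is small. This completes the induction. As $\ell\ge1/q$, estimate~\eqref{eq:total} gives $\|\bfv^n-\bfu^\infty\|\le C\exp(-\delta\kappa^n/q)$.
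\end{proof}

\section{Application to spin--orbit coupled condensates}\label{sec:application}

We return to the two-component model of~\cite{BC15} that is studied in~\cite{HH26}. In this section $x$ denotes the spatial variable. The energy is
\begin{align*}
E(\bfu)=\frac12\int_\D\Big[&\tfrac12|\nabla\bfu|^2+V_1|u_1|^2+V_2|u_2|^2+\tfrac{\delta_{\rm R}}2(|u_1|^2-|u_2|^2)+\Omega\Re(u_1\bar u_2)\\
&+\ci k_0(\bar u_1\partial_{x_1}u_1-\bar u_2\partial_{x_1}u_2)
+\tfrac{\beta_{11}}2|u_1|^4+\tfrac{\beta_{22}}2|u_2|^4+\beta_{12}|u_1|^2|u_2|^2\Big]\,\mathrm dx,
\end{align*}
with detuning $\delta_{\rm R}$, Rabi coupling $\Omega$ and wave number $k_0$. We assume $\beta_{ij}\ge0$ and $V_j\in L^\infty(\D,\R)$ with $V_j\ge(|\delta_{\rm R}|+|\Omega|+2k_0^2)/2$. By \cite[Section~6.1 and Lemma~6.1]{HH26}, assumptions \ref{A2} and \ref{A3} hold, and \ref{A5} holds at every point of $\Sph$. Since $E$ is a continuous polynomial on $\bfH$, \ref{A6} holds as well.

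Consequently, the unmodified $J$-method with any shift $\sigma<\lambda$ converges locally near every ground state of this model, and Theorem~\ref{thm:anchored} applies to every ground state. Neither conclusion requires a check of the Hessian. The next lemma shows that the additional cases do occur.

\begin{lemma}[Ground states that are not quasi-isolated]
Let $\Omega=\delta_{\rm R}=0$, $V_1=V_2=V$ and $\beta_{11}\ge\beta_{12}=\beta_{22}=:\beta$. Then $\dim K(\bfu)=3$ at every ground state. If $\beta_{11}=\beta$, the ground states form a three-dimensional sphere and are Morse--Bott. If $\beta_{11}>\beta$, they form a single phase orbit and are not Morse--Bott.
\end{lemma}

\begin{proof}
The substitution $\bfu=(e^{\ci k_0x_1}v_1,e^{-\ci k_0x_1}v_2)$ is an isomorphism of $\bfH$ and an isometry of $\bfL^2$. It removes the spin--orbit term and changes $E$ on $\Sph$ only by a further constant. We may thus take $k_0=0$.

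Let $\phi>0$ be the normalized ground state of the scalar problem with potential $V$ and interaction constant $\beta$. Its eigenvalue $\lambda$ is the lowest eigenvalue of $\mathcal H:=-\frac12\Delta+V+\beta\phi^2$, and it is simple; cf.~\cite{CCM10}. Expanding the square below shows that, for $\bfv\in\Sph$,
\[
E(\bfv)-E(0,\phi)=\frac12\sum_{j=1}^2\langle(\mathcal H-\lambda)v_j,v_j\rangle+\frac\beta4\int_\D(|\bfv|^2-\phi^2)^2+\frac{\beta_{11}-\beta}4\int_\D|v_1|^4 .
\]
All terms on the right are nonnegative. The ground states are therefore the pairs $(z_1\phi,z_2\phi)$ with $z_1,z_2\in\C$ and $|z_1|^2+|z_2|^2=1$, subject to $z_1=0$ if $\beta_{11}>\beta$. In both cases they are images of $(0,\phi)$ under unitary symmetries of $E$. At $(0,\phi)$ the constrained Hessian is the quadratic form
\[
\sum_{j=1}^2\langle(\mathcal H-\lambda)\eta_j,\eta_j\rangle+2\beta\int_\D\phi^2(\Re\eta_2)^2 .
\]
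Its kernel in the tangent space is $\C\phi\times\ci\R\phi$, which has dimension three. For $\beta_{11}=\beta$ this is the dimension of the sphere of ground states. For $\beta_{11}>\beta$, the Morse--Bott property would give a three-dimensional family of ground states by Lemma~\ref{lem:reduction}, but they form a circle.
\end{proof}

The experiments in~\cite{HH26} use $\beta_{11}=10$, $\beta_{12}=\beta_{22}=9$, $\delta_{\rm R}=0$, equal potentials and $\Omega=50$. Setting $\Omega=0$ in these data leads to the second case of the lemma. For that problem, no admissible fixed shift gives a uniform linear estimate, and admissible shifts above $\lambda$ make the ground states unstable. The anchored method, with a generic anchor and parameters as in Theorem~\ref{thm:anchored}, still converges linearly under schedule (L) and superlinearly under schedule (S).

\end{document}
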